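# Sharp Dominance Thresholds for Variational Inequalities over Polyhedral Convex Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhao conjectured that uniform P-functions and uniform diagonal dominance functions have no exceptional family on any polyhedral set. We disprove the conjecture and determine exactly how much dominance each polyhedron requires. Both classes are the case $\theta=1$ of a scale of $\theta$-dominant mappings, $0<\theta\le1$. Over a polyhedron, all continuous $\theta$-dominant variational inequalities are solvable if and only if $\theta\tau\le1$, and uniquely solvable if and only if $\theta\kappa\le1$. Here $\tau$ is a constant of the recession cone and $\kappa$ is a condition number of the faces. For affine diagonally dominant problems over powers of a fixed rational polyhedron other than an affine subspace, the same thresholds separate polynomial time, PPAD-hard search and NP-complete solvability. The polynomial case uses a recent algorithm for max-norm contractions.

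## 1. INTRODUCTION

Traffic equilibria, spatial price equilibria and games with shared constraints lead to variational inequalities over polyhedra [1, 2]. Their mappings are often not monotone. The natural assumption is rather that the effect of each variable on its own component outweighs the cross effects.

Conditions of this kind go back to Moré's work on P-functions and nonlinear diagonal dominance [3, 4]. The standard existence and uniqueness theorem for uniform P-functions requires the feasible set to be a Cartesian product [2, Proposition 3.5.10]; see [5, 6] for later sufficient conditions and applications to games. For a general polyhedron and one fixed matrix, Robinson [7] characterized unique solvability for all constant terms. Non-Euclidean monotone operators are studied in [8], and Yang and Barber [9] found the norms in which isotonic projection is nonexpansive.

Exceptional families were introduced for complementarity problems by Smith [10] and by Isac, Bulavski and Kalashnikov [11]. Zhao [12] extended them to polyhedra $\{x:Ax\le b\}$ and defined uniform diagonal dominance functions. His Proposition 3.3 excludes exceptional families for these functions, and for uniform P-functions, when $A$ is diagonal. He conjectured that the restriction on $A$ could be dropped. The underlying question is which coupled constraints are compatible with dominance.

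In this paper we answer that question for every polyhedron, every absolute norm and every degree of dominance. Theorem 3.1 gives the exact threshold for existence, and Theorem 4.1 the exact threshold for uniqueness. For Zhao's class of continuous uniform diagonal dominance functions, the answers are as follows.

- Solvability always holds over a polyhedron exactly when its recession cone is closed under truncation of coordinates.
- Unique solvability always holds over a closed convex set exactly when it is defined by inequalities $\pm x_i\le b$ and $\pm x_i\pm x_j\le b$.

Theorem 5.1 shows that, for affine problems in the max-norm over powers of a rational polyhedron that is not an affine subspace, the two thresholds are also computational. The uniqueness threshold is expressed through condition numbers known from linear programming [13–15]. A different dependence of complexity on geometry, for affine problems over $\ell_p$ balls, is established in [16].

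## 2. DOMINANT MAPPINGS AND SCALED PROJECTIONS

Throughout, $S\subset R^n$ is nonempty, closed and convex, and $N_S(x)$ is its normal cone at $x$. The problem $\mathrm{VI}(S,F)$ asks for $x\in S$ with $-F(x)\in N_S(x)$.

We fix an *absolute* norm $\|\cdot\|$, meaning that $\|x\|\le\|y\|$ whenever $|x_i|\le|y_i|$ for all $i$. Matrices carry the induced norm. For an index set $I$, the vector $x_I$ is obtained from $x$ by setting the coordinates outside $I$ to zero.

The letter $D$ always denotes a diagonal matrix with positive diagonal entries $D_i$. Let $P_S^D$ be the projection onto $S$ for the inner product $x^TDy$. Thus

$$x=P_S^D(z)\iff x\in S\ \text{ and }\ z=x+D^{-1}u\ \text{ for some }u\in N_S(x).\tag{2.1}$$

**DEFINITION 2.1** [12]. An *exceptional family* for $\mathrm{VI}(S,F)$ consists of points $x^\alpha\in S$ and scalars $\mu_\alpha>0$, given for all sufficiently large $\alpha$, such that $\|x^\alpha\|_2=\alpha$ and $-F(x^\alpha)-\mu_\alpha x^\alpha\in N_S(x^\alpha)$.

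We use large $\alpha$ because $S$ need not contain the origin. The case $y=0$ of the next lemma is the alternative of [12, Theorem 2.1].

**LEMMA 2.1.** *Let $F$ be continuous, let $\mathrm{VI}(S,F)$ have no solution, and let $y\in R^n$. For every large $\alpha$ there are $x\in S$ and $\mu>0$ with $\|x-y\|_2=\alpha$ and $-F(x)-\mu(x-y)\in N_S(x)$.*

PROOF. For large $\alpha$, the set $S$ meets the interior of the Euclidean ball with center $y$ and radius $\alpha$. The problem over their compact intersection has a solution $x$ [1, Theorem 3.1]. The sum rule for normal cones gives the inclusion with $\mu\ge0$. Since $x$ does not solve $\mathrm{VI}(S,F)$, we have $\mu>0$, and $x$ lies on the sphere. ∎

**DEFINITION 2.2.** Let $0<\theta\le1$. A mapping $F:S\to R^n$ is *$\theta$-dominant* if there is $c>0$ such that, for all distinct $x,y\in S$ and all index sets $I$,

$$\|(x-y)_I\|\ge\theta\|x-y\|\ \Longrightarrow\ \max_{i\in I}\,(x_i-y_i)(F_i(x)-F_i(y))\ge c\|x-y\|^2.\tag{2.2}$$

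For the Euclidean norm, the $1$-dominant mappings are the uniform P-functions. For the max-norm, they are the uniform diagonal dominance functions of [12], with $c$ independent of $x,y$ as in the proofs there. Smaller $\theta$ means stronger dominance. Unlike monotonicity, the property is preserved when the components of $F$ are multiplied by different positive constants.

**LEMMA 2.2.** *If $\|T\|<\theta$ and $p\in R^n$, then $F(x)=D(x-Tx-p)$ is $\theta$-dominant on $R^n$. The solutions of $\mathrm{VI}(S,F)$ are the solutions of $x=P_S^D(p+Tx)$.*

PROOF. Let $\|d\|=1$ and $\|d_I\|\ge\theta$. Since $\|d_I\|>\|Td\|$, some $i\in I$ has $|d_i|>|(Td)_i|$. Hence $\max_{i\in I}D_id_i(d-Td)_i>0$. For each $I$ these vectors $d$ form a compact set, so the maximum has a positive lower bound. Homogeneity gives (2.2). The second assertion follows from (2.1). ∎

In the max-norm, $Mx+q$ is $\theta$-dominant on $R^n$ if and only if

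$$\sum_{j\ne i}|M_{ij}|<\theta M_{ii}\quad\text{for all }i.\tag{2.3}$$

For sufficiency, use Lemma 2.2 with $D_i=M_{ii}$. For necessity, take $I=\{i\}$, $d_i=\theta$ and $d_j=-\operatorname{sgn}M_{ij}$ for $j\ne i$.

**DEFINITION 2.3.** For the set $S$ and for a polyhedral cone $K$, put

$$\kappa(S)=\sup_D\sup_{z\ne z'}\frac{\|P_S^D(z)-P_S^D(z')\|}{\|z-z'\|},\qquad \tau(K)=\sup_D\sup_{z\ne0}\frac{\|P_K^D(z)\|}{\|z\|}.$$

The following lemmas describe these constants without projections. Write $I(d,w)=\{i:d_iw_i\ge0\}$.

**LEMMA 2.3.** *Let $\gamma>0$.*

*(a) $\kappa(S)\le\gamma$ if and only if*

$$\|d\|\le\gamma\|d_{I(d,w)}\|\tag{2.4}$$

*whenever $d=x-y$ and $w=u-v$, with $x,y\in S$, $u\in N_S(x)$ and $v\in N_S(y)$.*

*(b) $\tau(K)\le\gamma$ if and only if (2.4) holds whenever $d\in K$ and $w\in N_K(d)$.*

PROOF. By (2.1), each bound says that $\|d\|\le\gamma\|d+D^{-1}w\|$ for all $D$ and all the stated pairs. It therefore suffices to prove

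$$\inf_D\|d+D^{-1}w\|=\|d_I\|,\qquad I=I(d,w).$$

For $i\in I$ we have $|d_i+w_i/D_i|\ge|d_i|$, which gives one inequality. For the other, take $D_i=-w_i/d_i$ outside $I$, and let $D_i\to\infty$ on $I$. ∎

Write $y\sqsubseteq d$ if each $y_i$ lies between $0$ and $d_i$.

**LEMMA 2.4.** *Let $K$ be a polyhedral cone and $\gamma>0$. Then $\tau(K)\le\gamma$ if and only if, for each $d\in K$ and each index set $I$, there is $y$ with*

$$y\in K,\qquad y\sqsubseteq d,\qquad y_I=d_I,\qquad\|y\|\le\gamma\|d_I\|.\tag{2.5}$$

PROOF. Suppose $\tau(K)\le\gamma$. Let $y$ minimize $\frac12\|y\|_2^2$ over $K\cap X$, where $X=\{y:y\sqsubseteq d,\ y_I=d_I\}$. Both sets are polyhedral, so $-y=w+v$ with $w\in N_K(y)$ and $v\in N_X(y)$.

Let $i\notin I$ and $y_i\ne0$. Replacing $y_i$ by zero keeps $y$ in $X$, so $v_iy_i\ge0$, and hence $w_iy_i<0$. Thus $y_{I(y,w)}$ is supported in $I$. Lemma 2.3(b) gives $\|y\|\le\gamma\|y_I\|=\gamma\|d_I\|$.

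Conversely, let $d\in K$, $w\in N_K(d)$ and $I=I(d,w)$, and take $y$ as in (2.5). Then

$$0\ge w^T(y-d)=\sum_{i\notin I}|w_i|\,|y_i-d_i|.$$

Since $w_i\neq0$ outside $I$, we get $y=d$. So (2.4) holds. ∎

Let $L\subset R^n$ be a subspace. Call an index set $B$ a *base* of $L$ if restriction to the coordinates in $B$ maps $L$ bijectively onto $R^B$. Let $\Pi_{L,B}z$ be the vector of $L$ that agrees with $z$ on $B$, and put

$$\chi(L)=\max_B\|\Pi_{L,B}\|.$$

For the Euclidean norm this is the Dikin–Stewart–Todd condition number [13–15]. For a nonempty face $G$ of $S$, let $L_G=\operatorname{span}(G-G)$.

**LEMMA 2.5.** *Let $S$ be a polyhedron with recession cone $K$.*

*(a) $\kappa(S)=\max_G\chi(L_G)$, where $G$ ranges over the nonempty faces, including $S$.*

*(b) The map $t\mapsto P_S^D(tz)$ is continuous and piecewise affine with finitely many pieces. Its slope for large $t$ is $P_K^D(z)$. Consequently $\tau(K)\le\kappa(S)$.*

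PROOF. (a) Let $N_G$ be the normal cone of $S$ on the relative interior $\operatorname{ri}G$. It spans $L_G^\perp$. By (2.1), the convex regions

$$\operatorname{ri}G+D^{-1}N_G\tag{2.6}$$

partition $R^n$. Each has interior points, because $R^n=L_G\oplus D^{-1}L_G^\perp$. On the region (2.6), the continuous map $P_S^D$ is affine with linear part $P_{L_G}^D$. Its Lipschitz constant is therefore $\max_G\|P_{L_G}^D\|$.

Let the columns of $V$ be a linear basis of $L\ne\{0\}$. By the classical formula for weighted least squares [17], $P_L^D$ is a convex combination of the maps $\Pi_{L,B}$. The weights are proportional to $(\det V_B)^2\prod_{i\in B}D_i$, where $V_B$ consists of the rows indexed by $B$. Hence $\|P_L^D\|\le\chi(L)$. If $D_i=1$ on $B$ and $D_i\to0$ elsewhere, the weight of $B$ tends to one. Thus $\sup_D\|P_L^D\|=\chi(L)$.

(b) The partition (2.6) gives piecewise affinity. Write $P_S^D(tz)=a+td$ for $t\ge t_0$. Then $d\in K$. For $k\in K$, the point $a+t_0d+tk$ lies in $S$, so

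$$(tz-a-td)^TD\,(t_0d+tk-td)\le0.$$

Dividing by $t^2$ and letting $t\to\infty$ gives $(z-d)^TD(k-d)\le0$. Hence $d=P_K^D(z)$. Finally, the slope satisfies $\|d\|\le\kappa(S)\|z\|$. ∎

## 3. THE THRESHOLD FOR EXCEPTIONAL FAMILIES

Both parts of Zhao's conjecture fail in the plane. Take

$$S=\{x:x_1+2x_2\ge0\},\qquad F(x)=(x_1,\ 5x_1+6x_2+1).$$

The matrix of $F$ is a strictly row diagonally dominant P-matrix. A solution would satisfy $F_2=2F_1$, but $F_2-2F_1=3(x_1+2x_2)+1>0$ on $S$. So there is no solution, and an exceptional family exists.

The next lemma produces such an example whenever the dominance is too weak for the recession cone.

**LEMMA 3.1.** *Let $S$ be a polyhedron whose recession cone satisfies $\theta\tau(K)>1$. There are $D$, vectors $z,\ell$ with $\|z\ell^T\|<\theta$, and a number $a^*$ such that, for*

$$F^a(x)=D\big(x-(a+\ell^Tx)z\big),\tag{3.1}$$

*the problem $\mathrm{VI}(S,F^a)$ is solvable when $a=a^*$ and unsolvable when $a>a^*$. For the max-norm and rational $S$, these data can be chosen rational.*

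PROOF. Choose $D$, $z$ and a vector $h$ of dual norm one with $\theta\,h^TP_K^D(z)>\|z\|$. Put

$$s_+=h^TP_K^D(z),\qquad s_-=-h^TP_K^D(-z).$$

Replacing $(z,h)$ by $(-z,-h)$ interchanges these numbers. We may therefore assume $s_+\ge s_-$ and $\theta s_+>\|z\|$. Set $\ell=h/s_+$. Then $\|z\ell^T\|=\|z\|/s_+<\theta$.

By Lemma 2.5(b), the function

$$\psi(t)=t-\ell^TP_S^D(tz)$$

is continuous and piecewise affine. Its slope is $0$ near $+\infty$ and $1-s_-/s_+\ge0$ near $-\infty$. It therefore attains a finite maximum $a^*$. By Lemma 2.2, the solutions of $\mathrm{VI}(S,F^a)$ are the points $P_S^D(tz)$ with $\psi(t)=a$. This proves the first assertion.

For the max-norm, take $h$ to be a signed coordinate vector. By continuity, $D$ and $z$ can be taken rational. If $S$ is rational, then so are $\ell$, the pieces of $\psi$, and $a^*$. ∎

We can now prove the main existence theorem.

**THEOREM 3.1.** *Let $S$ be a nonempty polyhedron with recession cone $K$, and let $0<\theta\le1$. The following are equivalent.*

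*$(a_1)$ $\theta\tau(K)\le1$.*

*$(a_2)$ No continuous $\theta$-dominant $F:S\to R^n$ has an exceptional family.*

*$(a_3)$ For every such $F$, the solution set of $\mathrm{VI}(S,F)$ is nonempty and compact.*

*$(a_4)$ $\mathrm{VI}(S,F)$ is solvable for every affine $F$ that is $\theta$-dominant on $R^n$.*

PROOF. Assume $(a_1)$, and let $F$ be continuous and $\theta$-dominant. We show that

$$E=\{x\in S:\ -F(x)-\mu x\in N_S(x)\text{ for some }\mu\ge0\}$$

is bounded. Let $O$ be a closed orthant meeting $S$. By the Minkowski–Weyl theorem,

$$S\cap O=C+(K\cap O)$$

for a polytope $C\subset S$. Write $x\in E\cap O$ as $y+d$, with $y\in C$ and $d\in K\cap O$, and suppose $d\ne0$. Since $x$ and $d$ lie in the same orthant, $d_ix_i\ge0$ for all $i$.

Let $w=-F(x)-\mu x\in N_S(x)$. Since $y+K\subset S$, we have $w\in N_K(d)$. Lemma 2.3(b) gives $\|d_{I(d,w)}\|\ge\theta\|d\|$. By (2.2), some index $i$ with $d_iw_i\ge0$ satisfies

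$$
\begin{aligned}
c\|d\|^2&\le d_i(F_i(x)-F_i(y))\\
&=-d_iw_i-\mu d_ix_i-d_iF_i(y)\\
&\le\|d\|_\infty\max_{y'\in C}\|F(y')\|_\infty.
\end{aligned}
$$

This bounds $d$, and hence $x$. There are finitely many orthants, so $E$ is bounded.

Thus $(a_2)$ holds, and Lemma 2.1 gives a solution. The solution set is a closed subset of $E$, which proves $(a_3)$. Clearly $(a_3)$ implies $(a_4)$, and so does $(a_2)$ by Lemma 2.1. Finally, $(a_4)$ implies $(a_1)$ by Lemmas 3.1 and 2.2. ∎

For $t\ge0$, let $d^{(t)}$ denote the *truncation* of $d$, with coordinates $\max\{-t,\min\{d_i,t\}\}$. The next result gives the exact range of validity of Zhao's conjecture.

**COROLLARY 3.1.** *Let $S$ be a nonempty polyhedron with recession cone $K$.*

*(a) All continuous uniform diagonal dominance functions on $S$ are without exceptional family if and only if $d^{(t)}\in K$ for all $d\in K$ and $t\ge0$.*

*(b) All continuous uniform P-functions on $S$ are without exceptional family if and only if $K$ is a product of intervals.*

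*When either condition fails, the corresponding class contains an affine mapping whose problem has no solution.*

PROOF. Use Theorem 3.1 with $\theta=1$ and Lemma 2.4 with $\gamma=1$.

(a) If $K$ is closed under truncation, then $y=d^{(t)}$ with $t=\|d_I\|_\infty$ satisfies (2.5).

Conversely, assume (2.5) is always solvable. Among the vectors $y\in K$ with each $y_i$ between $d_i^{(t)}$ and $d_i$, take one of least Euclidean norm. Suppose $\|y\|_\infty>t$. Apply (2.5) to $y$ and $I=\{i:|y_i|<\|y\|_\infty\}$. This gives $y'\in K$ with $y'\sqsubseteq y$ that agrees with $y$ on $I$ and is strictly smaller in modulus at every other index. A short step from $y$ toward $y'$ contradicts minimality. Hence $\|y\|_\infty\le t$, and $y=d^{(t)}$.

(b) In the Euclidean norm, (2.5) forces $y=d_I$. A convex cone contains $d_I$ for all its elements $d$ and all $I$ exactly when it is a product of intervals. ∎

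Condition (a) allows strongly coupled constraints. It holds for cones defined by order relations $x_i\le x_j$, for the cone of semimetrics on a finite set, and for $\{x\ge0:x\ge Wx\}$ with $W$ row substochastic.

Polyhedrality cannot be omitted. The set $S=\{x:x_2\ge x_1^2\}$ has a coordinate ray as its recession cone. For $\lambda>0$,

$$F(x)=\big(x_1-\lambda e^{x_2/2-x_1},\ x_2+1\big)$$

is a uniform diagonal dominance function. A solution would be a boundary point $(t,t^2)$ with $3t+2t^3=\lambda e^{t^2/2-t}$, which is impossible for large $\lambda$.

## 4. THE THRESHOLD FOR UNIQUENESS

The uniqueness theorem does not need polyhedrality.

**THEOREM 4.1.** *Let $S$ be a nonempty closed convex set, and let $0<\theta\le1$. The following are equivalent.*

*$(b_1)$ $\theta\kappa(S)\le1$.*

*$(b_2)$ $\mathrm{VI}(S,F)$ has exactly one solution for every continuous $\theta$-dominant $F:S\to R^n$.*

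*$(b_3)$ $\mathrm{VI}(S,F)$ has at most one solution for every affine $F$ that is $\theta$-dominant on $R^n$.*

*When these hold and $F$ is as in $(b_2)$, the solution of $\mathrm{VI}(S,F+q)$ is a Lipschitz function of $q\in R^n$.*

PROOF. Assume $(b_1)$, and fix $y\in S$. If there were no solution, Lemma 2.1 would give points $x=y+d\in S$, with $\|d\|$ arbitrarily large, such that $u=-F(x)-\mu d\in N_S(x)$ and $\mu>0$. Apply Lemma 2.3(a) with $v=0$, and then (2.2). Some index $i$ with $d_iu_i\ge0$ satisfies

$$c\|d\|^2\le d_i(F_i(x)-F_i(y))\le-d_iF_i(y).$$

This bounds $d$, a contradiction.

Next let $x$ and $y$ solve the problems for $F+q$ and $F+q'$, with $d=x-y\ne0$. Apply the same two facts with $u=-F(x)-q$ and $v=-F(y)-q'$. For some $i$,

$$c\|d\|^2\le-d_i(q_i-q_i')\le\|d\|_\infty\|q-q'\|_\infty.$$

This proves uniqueness and the Lipschitz property.

Clearly $(b_2)$ implies $(b_3)$. If $(b_1)$ fails, there are $x=P_S^D(z)$ and $y=P_S^D(z')$ with $\|z-z'\|<\theta\|x-y\|$. Choose $\ell$ of dual norm $1/\|x-y\|$ with $\ell^T(x-y)=1$. Put

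$$T=(z-z')\ell^T,\qquad p=z-Tx.$$

Then $\|T\|<\theta$, $p+Tx=z$ and $p+Ty=z'$. By Lemma 2.2, both $x$ and $y$ solve one affine $\theta$-dominant problem. ∎

In the max-norm, the threshold has a combinatorial formula. A nonzero vector of a subspace is *elementary* if its support is minimal. The elementary vectors span the subspace [15, Lemma 2.1]. The next formula is a row-sum version of [15, Proposition 3.1].

**PROPOSITION 4.1.** *For the max-norm and $L\ne\{0\}$, the number $\chi(L)$ is the largest of $1$ and the ratios*

$$\frac{\sum_{j\ne i}|g_j|}{|g_i|},\qquad g\text{ elementary in }L^\perp,\quad g_i\ne0.\tag{4.1}$$

PROOF. For $i\in B$, row $i$ of $\Pi_{L,B}$ is the coordinate vector $e_i^T$. For $i\notin B$, there is, up to scale, exactly one nonzero $g\in L^\perp$ supported in $B\cup\{i\}$. It is elementary, and the absolute sum of row $i$ is (4.1).

Conversely, let $g$ be elementary with $g_i\ne0$. The other coordinates in its support are linearly independent functions on $L$. They extend to a base, which must omit $i$. So every ratio (4.1) occurs. ∎

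**COROLLARY 4.1.** *Let $S$ be nonempty, closed and convex. Then $\mathrm{VI}(S,F)$ has exactly one solution for every continuous uniform diagonal dominance function $F$ if and only if $S$ is defined by finitely many inequalities of the forms*

$$\pm x_i\le b,\qquad\pm x_i\pm x_j\le b,\tag{4.2}$$

*each with its own real right-hand side.*

PROOF. Call the vectors $\pm e_i$ and $\pm e_i\pm e_j$ ($i\ne j$) *admissible*. We first show that $\chi(L)\le1$ exactly when $L^\perp$ is spanned by admissible vectors. This is clear for $L=\{0\}$.

If all ratios (4.1) are at most one, choose $i$ with the smallest nonzero $|g_i|$. It follows that each elementary $g$ is a multiple of an admissible vector. Conversely, a subspace defined by equations $x_i=0$ and $x_i=\pm x_j$ is spanned by vectors with entries $0,\pm1$ and disjoint supports. A base selects one index from each support, so $\chi(L)\le1$.

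If $S$ has the form (4.2), each $L_G^\perp$ is spanned by active constraint normals. Lemma 2.5(a) gives $\kappa(S)\le1$.

Now suppose $\kappa(S)\le1$. The tangent cone $C_x$ at $x\in S$ is the closure of the increasing union of the sets $t(S-x)$, $t>0$. Each of these sets has the same constant $\kappa$, and their projections converge pointwise to the projection onto $C_x$. Hence $\kappa(C_x)\le1$.

At a relative interior point, $C_x=L:=\operatorname{span}(S-S)$. Thus the affine hull of $S$ is defined by admissible equations. Within that hull, $S$ is the intersection of its tangent half-spaces [18, Theorem 18.8]. At a point of tangency, $C_x$ is a half-space of $L$. Its boundary $H$ satisfies $\chi(H)\le\kappa(C_x)\le1$. So $H^\perp$ contains an admissible $g\notin L^\perp$, and, after a choice of sign,

$$C_x=\{d\in L:g^Td\le0\}.$$

There are only finitely many admissible vectors, so $S$ has the form (4.2). Theorem 4.1 completes the proof. ∎

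For example, spatial price equilibrium with fixed transport costs is the variational inequality for excess supply over

$$\{p\ge0:\ p_{jk}-p_{ik}\le c_{ijk}\},$$

where $i,j$ are regions, $k$ is a commodity and $c_{ijk}\ge0$. On every network, a continuous excess supply with uniform diagonal dominance therefore has unique equilibrium prices.

In flow variables, the topology matters. A *bond* of a graph is a minimal nonempty edge cut.

**COROLLARY 4.2.** *Let $S$ be the set of single-commodity flows with prescribed supplies and arc bounds, possibly infinite, in a directed graph without loops. Assume that some feasible flow lies strictly between the bounds and that the underlying graph has a cycle. Let $\beta$ be the size of its largest bond. In the max-norm, all continuous $\theta$-dominant problems over $S$ are uniquely solvable if and only if $\theta\le1/(\beta-1)$.*

PROOF. The space $L_S$ is the cycle space. The elementary vectors of its orthogonal complement are the multiples of the signed incidence vectors of bonds. Since $\beta\ge2$, Proposition 4.1 gives $\chi(L_S)=\beta-1$.

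For any other face $G$, the space $L_G$ is the cycle space of a subgraph, extended by zeros. The elementary vectors of $L_G^\perp$ come from single deleted arcs and from bonds of the subgraph. Each such bond is contained in a bond of the whole graph. Hence $\kappa(S)=\beta-1$. ∎

The threshold also guarantees convergence of the diagonalization, or nonlinear Jacobi, method [19]. Let $(y_i,x_{-i})$ denote $x$ with its $i$th coordinate replaced by $y_i$.

**COROLLARY 4.3.** *In the max-norm, let $\theta\kappa(S)\le1$, and let $F$ be continuous and $\theta$-dominant on $R^n$. Let $J(x)$ solve the variational inequality over $S$ for the mapping $y\mapsto(F_i(y_i,x_{-i}))_{i=1}^n$. From every starting point, the iterates of $J$ converge to the solution of $\mathrm{VI}(S,F)$.*

PROOF. The subproblem is continuous and strongly monotone, so $J$ is well defined. Let $y=J(x)$, $y'=J(x')$ and $d=y-y'\ne0$. Lemma 2.3(a) gives an index $i$ with

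$$|d_i|\ge\theta\|d\|_\infty,\qquad d_i\big(F_i(y_i,x_{-i})-F_i(y_i',x_{-i}')\big)\le0.$$

By (2.2), the second inequality forces $|d_i|<\theta\|x-x'\|_\infty$. Thus $J$ strictly decreases distances. It fixes the solution and maps each closed ball about it into itself. On a compact set, the iterates of such a map converge to its fixed point. ∎

## 5. COMPLEXITY OF AFFINE PROBLEMS

In this section we use the max-norm and fix a rational $\theta\in(0,1]$. We also fix a nonempty rational polyhedron $Q$ that is not an affine subspace. Its recession cone is $K$.

An *instance* is a problem $\mathrm{VI}(Q^m,Mx+q)$, where $m$ is arbitrary, $M$ and $q$ are rational, and (2.3) holds. Projections onto products act blockwise, so $\kappa(Q^m)=\kappa(Q)$ and $\tau(K^m)=\tau(K)$.

Write $t_+=\max\{t,0\}$ and $[t]=\min\{t_+,1\}$, applied coordinatewise to vectors. Above the uniqueness threshold, instances can simulate every affine variational inequality over a cube. The proof uses arithmetic gates, as is customary in hardness proofs for equilibria.

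**LEMMA 5.1.** *Suppose $\theta\kappa(Q)>1$. Given a rational $N\times N$ matrix $W$ and a rational vector $b$, one can construct in polynomial time an instance and an affine map that sends its solution set bijectively onto the solution set of*

$$y=[Wy+b].\tag{5.1}$$

PROOF. Each block $x^k\in Q$ receives data $(D,p,z)$ with $\|z\|_\infty=1$, and a scalar *input* $t_k(x)$ that is affine in all the variables. Its part of the mapping is $D(x^k-p-t_k(x)z)$. Suppose the coefficient vector of every input has $\ell_1$-norm less than $\theta$. By Lemma 2.2, we then obtain an instance whose solutions are given by

$$x^k=P_Q^D(p+t_k(x)z)\quad\text{for all }k.\tag{5.2}$$

We use two kinds of blocks. Their data, and a small rational $\delta>0$, depend only on $Q$ and $\theta$.

*Amplifiers.* By the proof of Lemma 2.5(a), there are a face $G$, a rational $D$, a sign vector $z$ and an index $i$ with

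$$g:=(P_{L_G}^Dz)_i>1/\theta.$$

Choose a rational $p$ in the interior of the region (2.6). Define the *output* of the block to be $x_i^k-(P_Q^D(p))_i$. Under (5.2), an input $t$ with $|t|\le\delta$ gives the output $gt$.

*Rectifiers.* Since $Q$ is not an affine subspace, it has a facet. Let $p$ be a rational point in the relative interior of that facet. Let $z\in L_Q$ be its inward normal, scaled so that $\|z\|_\infty=1$, and let $D$ be the identity. Define the output to be $z^T(x^k-p)/z^Tz$. It is nonnegative on all of $Q$. Under (5.2), every input $t\le\delta$ gives the output $t_+$.

Put $\omega=\|z\|_1/z^Tz$ for the rectifier. Fix rationals $\rho,\eta$ with

$$1/g<\rho<\theta,\qquad0<\eta<\min\{1,\theta/\omega\},$$

and put $\gamma=\rho g>1$. Choose a polynomially bounded integer $r\ge1$ and a rational $\varepsilon>0$ of polynomial size such that

$$\gamma^{-r}\eta^{-1}\omega\|W\|_\infty<\theta,\qquad\varepsilon(1+\|b\|_\infty+\|W\|_\infty)\le\delta.$$

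For each $j\le N$, use two rectifiers with outputs $u_j,v_j$ and $r$ amplifiers with outputs $a_{j1},\dots,a_{jr}$. Define the affine map by $y_j=v_j/(\eta\varepsilon)$, and assign the inputs as follows.

| Block with output | Input |
|---|---|
| $v_j$ | $\eta(\varepsilon-u_j)$ |
| $a_{j1}$ | $\gamma^{-r}\varepsilon(Wy)_j$ |
| $a_{j,s+1}$, for $1\le s<r$ | $\rho a_{js}$ |
| $u_j$ | $\varepsilon(1-b_j)-\rho a_{jr}$ |

All coefficient vectors have $\ell_1$-norm less than $\theta$.

Consider any solution. Since $u_j\ge0$, the input in the first row is at most $\delta$. Hence $v_j=\eta(\varepsilon-u_j)_+$ and $y\in[0,1]^N$.

By induction, the input of the $s$th amplifier is $\gamma^{s-1-r}\varepsilon(Wy)_j$, which has modulus at most $\delta$. Therefore $\rho a_{jr}=\varepsilon(Wy)_j$. The input in the last row is then at most $\delta$, so $u_j=\varepsilon(1-(Wy+b)_j)_+$. It follows that

$$y_j=\big(1-(1-(Wy+b)_j)_+\big)_+=[(Wy+b)_j].$$

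These formulas determine all inputs, and hence all blocks, from $y$. Conversely, for any solution $y$ of (5.1), the same formulas define blocks satisfying (5.2). ∎

We need two known algorithms. Strictly convex rational quadratic programs can be solved exactly in polynomial time [20]. Also, let $\Phi$ be a max-norm contraction of $[0,1]^n$ with factor $\lambda<1$. A point with $\|x-\Phi(x)\|_\infty\le\varepsilon$ can be found with time and number of evaluations polynomial in $n$ and the binary sizes of $\lambda$ and $\varepsilon$. The latter result is due to OpenAI [21]; we use the formulation in [22, Theorem 4.1]. It is needed only in $(c_1)$ below.

**THEOREM 5.1.** *Let $Q$ be a nonempty rational polyhedron that is not an affine subspace, with recession cone $K$. Let $\theta\in(0,1]$ be rational. Exactly one of the following cases occurs for the instances defined above.*

*$(c_1)$ $\theta\kappa(Q)\le1$. Every instance has a unique solution, computable exactly in polynomial time.*

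*$(c_2)$ $\theta\tau(K)\le1<\theta\kappa(Q)$. Every instance has a solution, but finding one is PPAD-hard. Deciding whether there is more than one is NP-hard.*

*$(c_3)$ $\theta\tau(K)>1$. Deciding whether an instance has a solution is NP-complete.*

*The algorithm in $(c_1)$ also applies over any nonempty rational polyhedron $S$ given in the input, provided that $\theta\kappa(S)\le1$.*

PROOF. The cases are exclusive and exhaustive by Lemma 2.5(b). The existence and uniqueness assertions follow from Theorems 3.1 and 4.1.

$(c_1)$ Let $D$ be the diagonal part of $M$, and put $T=\mathrm{Id}-D^{-1}M$. The solution $x^*$ is the fixed point of

$$\Phi(x)=P_S^D(Tx-D^{-1}q).$$

This map can be evaluated in polynomial time. It is a contraction with factor $\lambda=\|T\|_\infty/\theta<1$.

Fix the constraints active at $x^*$. The Kuhn–Tucker conditions then become a rational linear system, and every solution of that system has $x$-part $x^*$. So the numerators and denominators of the coordinates of $x^*$ are bounded by a computable integer $U$ of polynomial size [23].

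Compose $\Phi$ with truncation to $[-U,U]^n$. This preserves the contraction factor and the fixed point. After rescaling the cube, the contraction algorithm gives a point with residual less than $(1-\lambda)/(2U^2)$. That point is within $1/(2U^2)$ of $x^*$, and continued fractions recover $x^*$ exactly [23].

$(c_2)$ Let $A$ be the zero-one matrix of a threshold game. A solution of $y=[y+\frac12\mathbf1-Ay]$ has $y_j=1$ when $(Ay)_j<\frac12$, and $y_j=0$ when $(Ay)_j>\frac12$. Finding such an equilibrium is PPAD-hard [24]. Lemma 5.1 transfers this hardness to our instances.

For the second assertion, take a 3-CNF formula that is not satisfied by the all-zero assignment. Introduce unknowns $\xi_j,\sigma_j$ for each Boolean variable and $\pi_C$ for each clause $C$. Let $s_C(\xi)$ be the sum of the values of the literals of $C$, where these values are $\xi_j$ or $1-\xi_j$. Put

$$V=\sum_j(\xi_j-\sigma_j)+\sum_C\pi_C,$$

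and consider the following system of the form (5.1):

$$\sigma_j=[2\xi_j-1],\qquad\pi_C=[1-s_C(\xi)],\qquad\xi_j=[\xi_j-V].\tag{5.3}$$

At a solution, $\xi_j-\sigma_j=\min\{\xi_j,1-\xi_j\}$. Thus $V\ge0$, with equality exactly when $\xi$ is a satisfying assignment. If $V>0$, the last equations force $\xi=0$. So (5.3) has one solution with $\xi=0$, one for each satisfying assignment, and no others. Lemma 5.1 gives the required reduction.

$(c_3)$ Since $\theta\kappa(Q)>1$, we can encode (5.3) by Lemma 5.1. Then $V$ is an affine function of the variables of the instance. Append one more block in $Q$, carrying the mapping (3.1) with rational data and with

$$a=a^*+\varepsilon'V.$$

Since $\|z\ell^T\|<\theta$, a sufficiently small rational $\varepsilon'>0$ of polynomial size preserves the hypothesis of Lemma 2.2. The new block does not affect the old ones. By Lemma 3.1, a solution of the old blocks extends to the new block exactly when $V=0$. The enlarged instance is therefore solvable exactly when the formula is satisfiable.

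For membership in NP, guess the active constraints and test the resulting Kuhn–Tucker system by linear programming. ∎

All three cases can occur for one polyhedron. Let

$$Q=\Big\{x\in R_+^4:\sum_ix_i=1\Big\}\times\{y\in R^2:y_1+2y_2\ge0\}.$$

The simplex has $\kappa=3$, being the flow set of four parallel arcs. The half-plane has $\kappa=2$ by Proposition 4.1. Taking $d=(2,-1)$ and $w=(-1,-2)$ in Lemma 2.3(b) shows that it also has $\tau=2$. Hence $\kappa(Q)=3$ and $\tau(K)=2$, and the transitions occur at $\theta=1/3$ and $\theta=1/2$.

## 6. CONCLUSION

Over a polyhedron, two geometric constants replace the Cartesian product assumption in the theory of dominant mappings. The recession cone determines the threshold for existence, and the faces determine the threshold for uniqueness. Each threshold covers all continuous mappings in the class, while affine examples show that neither can be improved. In particular, Zhao's criterion loses nothing for these classes: all their problems are solvable exactly when none has an exceptional family. For affine diagonally dominant problems over powers of a rational polyhedron other than an affine subspace, the loss of guaranteed uniqueness coincides with the onset of PPAD-hardness.
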